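# Two States Fail and Three Suffice: Untuned Label-Blind Learning in Large Gossip Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazarsfeld and Alistarh gave gossip dynamics with which $n$ memoryless nodes learn an adversarial $m$-armed bandit, provided that the rule is tuned to $m$ and the horizon $T$, and that $T=O(\log n)$. We determine how much memory it takes to remove the tuning. We consider *label-blind* rules, in which a node keeps its arm or copies its neighbor's, based on their two rewards and memory states. Every fixed rule of this kind with at most two states has regret $\Omega(T)$ on some instance with polynomially many arms in $T$, for all sufficiently large $n$. In contrast, one fixed rule with three states has average regret $O(\log(mT)/\sqrt T+mT/n)$ against oblivious rewards. With four states the average regret is $O(\log(mT)/\sqrt T+m/\sqrt n)$ at every horizon.

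## 1. Introduction

Lazarsfeld and Alistarh [10] showed that a population can imitate multiplicative weights although each node remembers only one arm and one reward. Their nodes apply the same rule in every round. That rule, however, contains the parameter $\beta=\sqrt{(\log m)/T}$, so whoever sets it must know the number of arms and the horizon. A centralized learner avoids this by lowering its learning rate over time, but a node with bounded memory cannot count rounds. We ask whether the population can lower its own learning rate, and how much memory per node this takes.

**Problem Setting** *There are $n$ nodes and $m\ge2$ arms. Each node holds an arm and one of $k$ memory states. Round $t=0,\dots,T-1$ proceeds as follows.*

(i) ***Observation:*** *Each node holding arm $j$ observes the reward $g_j^t\in[0,1]$. The reward sequence is fixed in advance.*

(ii) ***Communication:*** *Each node samples a neighbor independently and uniformly from all $n$ nodes, itself included.*

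(iii) ***Update:*** *All nodes simultaneously choose a new state, and either keep their arm or copy the neighbor's.*

*Let $\mathbf p^t$ be the distribution of arms in round $t$, with $\mathbf p^0$ uniform. The regret is*
$$R(T):=\max_{j\in[m]}\sum_{t<T}g_j^t-\sum_{t<T}\mathbb E\langle\mathbf p^t,\mathbf g^t\rangle .$$

Rescaling covers the reward range $[-\sigma,\sigma]$ of [10]. Upper bounds extend to their random rewards by conditioning, provided that the rewards are independent of the nodes' choices.

**Discussion and Related Models** The closest work is [10] and its extended version [11]. Both prove adversarial regret bounds for $k=1$ when $T\le(\frac12-\epsilon)\log_5n$. The latter also gives a linear lower bound for one specific protocol at long horizons. Earlier dynamics [2, 17] assume stationary rewards. Recent algorithms for distributed adversarial bandits [16] do not restrict nodes to finitely many states. Lower bounds for memoryless gossip are known for other tasks, such as information spreading [4].

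Several of our ingredients have precedents. Our timers run the pairwise elimination used for leader election [1]. Small subpopulations drive the clocks of [9], and vanishing gains appear in population protocols for averaging [7]. Decreasing step sizes alone can give mirror descent linear regret [15], which stabilization [6] or a floor on the weights, as in Fixed Share [8], prevents. Our floor comes from nodes that do not change arms, like the zealots of [14].

**Our contributions** We show that *one bit of memory cannot replace the tuning* in label-blind dynamics. The lower bound allows the bit to depend arbitrarily on the rewards, and assumes neither continuity nor monotonicity. It uses $T^{O(1)}$ arms and holds for all sufficiently large $n$. In particular, it applies within the regime $T=O(\log n)$ of [10].

We then give a three-state rule, so the lower bound is sharp in the number of states. With a fourth state, the guarantee has the same two-term form as in [10], but needs no tuning and no restriction on $T$. Its regret is within a logarithmic factor of the centralized optimum $\Theta(\sqrt{T\log m})$ [3] up to $T=n/m^2$. At later horizons its average regret is $\widetilde O(m/\sqrt n)$.

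## 2. Technical Overview of Results

**Notation and Other Preliminaries** We write $\mathbb E_t$ for expectation given the history up to the start of round $t$. A prime on a population variable denotes its next value. Constants are absolute in the upper bounds and may depend on the dynamics in the lower bounds.

### 2.1. Untuned Local Dynamics

**Definition 2.1** *An* untuned label-blind $k$-state dynamics *consists of an initial distribution of states, used on every arm, and a randomized rule. The rule maps the states and rewards of a node and its neighbor to a new state and a decision to keep or copy. Neither part depends on $n$, $m$, $T$, the round, or the identities of the arms.*

Each fixed adoption or comparison dynamics of [10] is an example with $k=1$. For fixed $m$, $T$ and rewards, the law of large numbers shows that the fractions of (arm, state) pairs converge to a deterministic process as $n\to\infty$. Hence $R(T)$ converges to the regret $R_\infty(T)$ of this *infinite population*.

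### 2.2. Lower Bounds

**Theorem 2.2** *For every untuned label-blind dynamics with at most two states, there are $c,C>0$ with the following property. For every sufficiently large $T$, there are $m\le T^C$ and a reward sequence with values in $\{0,\frac15,\dots,1\}$ such that $R_\infty(T)\ge cT$. On this instance, $R(T)\ge cT/2$ for all sufficiently large $n$.*

The proof combines two attacks. In *pinning*, the adversary rewards arms whose mass is below a target. A population with sublinear regret must then approach configurations in which rewards no longer move $\mathbf p$. In *probing*, the adversary lets a rare arm win most comparisons, in an order that keeps it rare. Appendices A–C show that no two-state dynamics escapes both.

Pinning alone also limits the centralized *zero-sum multiplicative weights* processes of [10]. These have the form $q_j'=q_j(1+F_j(\mathbf q,\mathbf g))$, where $|F_j|\le1$ and $\sum_jq_jF_j=0$.

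**Proposition 2.3** *Fix $m\ge2$ and a zero-sum family $\{F_j\}$ that is continuous in $\mathbf q$ and independent of $T$. From the uniform distribution, its worst-case regret is $\Omega(T)$.*

### 2.3. Regret Bounds with Three and Four States

**Local Protocol (anchored-relay)** The states are *timer*, *courier*, *anchor* and *follower*. Initially, a quarter of the nodes on each arm are in each state. Both of the following updates use the states at the start of the round.

(i) *Arms:* A courier always copies. A follower that samples a courier copies with probability equal to the courier's reward. All other nodes keep their arms.

(ii) *States:* A timer that samples a timer becomes a follower. A courier or anchor that samples a timer becomes a follower with probability $1/2$. No other state changes occur.

The three-state dynamics **relay** is the same, except that the anchors start as followers.

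**Theorem 2.4** *For every $m\ge2$, every multiple $n$ of $4m$, every $T\ge1$, and every reward sequence fixed in advance,*
$$\frac{R(T)}T\le O\Big(\frac{\log(mT)}{\sqrt T}\Big)+\begin{cases}O(mT/n)&\text{for relay},\\ O(m/\sqrt n)&\text{for anchored-relay}.\end{cases}$$

The fraction of timers decays like $1/t$. Couriers retire at half the timers' rate, so their fraction decays like $1/\sqrt t$, and this fraction is the learning rate. Around round $n$ the last timer samples itself and retires. About $\sqrt n$ couriers and anchors then remain forever. The proof, in Appendix D, applies a logarithmic potential directly to the finite population. This avoids the exponentially growing coupling error in [10].

**Corollary 2.5** *Three is the least number of states with which an untuned label-blind dynamics can guarantee $R_\infty(T)=O(T^{1-\delta}\,\mathrm{polylog}\,m)$, for some $\delta>0$ and all $m$ and $T$.*

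## 3. Conclusion

In label-blind dynamics, removing the tuning of [10] while keeping a polylogarithmic dependence on $m$ takes exactly three states. Four states also remove the limit on the horizon. We do not know whether Theorem 2.2 holds with a bounded number of arms, or for rules that inspect labels. The optimal logarithmic factor and the optimal dependence on $n$ in Theorem 2.4 are also open.

## Appendix A. Details on the Evolution of Two-State Dynamics

Appendices A–C concern the infinite population, with states $0$ and $1$. Let $v_j=(x_j,y_j)^\top$ record the masses of the two states on arm $j$. Put
$$p_j=x_j+y_j,\qquad \rho_j=y_j/p_j,\qquad W=\textstyle\sum_jy_j,\qquad e(r)=(1-r,r)^\top .$$

### A.1. Update Matrices

Consider a node $u$ with state $s$ and reward $g$, and a partner with reward $h$ and state drawn from $e(r)$. Let $M_{gh}(r)_{s's}$ be the sum of two probabilities:

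- that $u$, on sampling the partner, keeps its arm and enters state $s'$;
- that the partner, on sampling $u$, copies and enters state $s'$.

The matrix $M_{gh}(r)$ is nonnegative and affine in $r$, and
$$v_j'=\sum_kp_kM_{g_jg_k}(\rho_k)\,v_j.\tag{1}$$
Since each node either keeps or copies,
$$M_{gh}(r_2)e(r_1)+M_{hg}(r_1)e(r_2)=2e\big(f_{gh}(r_1,r_2)\big)\tag{2}$$
for a bi-affine function $f_{gh}:[0,1]^2\to[0,1]$. Write $f_{gh}(r)=f_{gh}(r,r)$ and $f_h=f_{hh}$.

Equation (1) also holds for *groups* of arms with equal current rewards. The adversary can *split* every arm into $N$ equal parts by starting with $N$ times as many arms and treating the parts identically until then.

A *tie at $h$* gives all arms reward $h$. It causes no regret, multiplies each $v_j$ by $M_{hh}(W)$, and sends $W$ to $f_h(W)$. If all but mass $\delta$ receives $h$, then
$$W'=f_h(W)+O(\delta),\qquad v_j'=\big(M_{g_jh}(W)+O(\delta)\big)v_j.\tag{3}$$

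Fix two reward levels $h<g$. From the viewpoint of an arm, the letter $+$ means that it receives $g$ and the rest receive $h$. We also say that it is *rewarded*. The letter $-$ means the reverse, and $0$ means a tie at $h$. Put
$$M_+=M_{gh},\quad M_-=M_{hg},\quad M_0=M_{hh},\qquad a_*=M_*(0)_{11},\quad b_*=M_*(1)_{10}$$
for each letter $*$. A word is *winning* if it has more $+$ than $-$.

If $f_{gh}(0)=0$, then (2) shows that $M_\pm(r)_{10}=b_\pm r$, that $M_\pm(0)_{00}=1\pm\beta$ for some $\beta$, and that
$$a_++b_-=2f_{gh}(1,0),\qquad a_-+b_+=2f_{gh}(0,1).\tag{4}$$
The right sides sum to $2f_{gh}'(0)$. Similarly, $f_h(0)=0$ implies $M_0(r)_{10}=b_0r$ and $a_0+b_0=f_h'(0)$.

Finally, suppose that there are two groups $j,k$, and that $f_g(r),f_h(r)\ge r(1-r)$. When group $j$ sees the letter $*$, dropping nonnegative terms from (1) gives
$$y_j'\ge y_j(x_j+a_*x_k)+b_*x_jy_k.\tag{5}$$

### A.2. Classification of the State Maps

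Each $f_{gh}$ has the form $f(r)=\gamma_0(1-r)^2+2\gamma_1r(1-r)+\gamma_2r^2$ with $\gamma_i\in[0,1]$. The discriminant of $f(r)-r$ is
$$D=(2\gamma_1-1)^2+4\gamma_0(1-\gamma_2)\in[0,5].$$
The behavior of these maps is classical; see [13].

**Lemma A.1** *Such a map has one of three types.*

(a) *$f(r)=r$ or $f(r)=1-r$.*

(b) *$f(r)=r-\kappa r^2$ with $\kappa\in(0,1]$, possibly after exchanging the two states.*

(c) *$f$ has an asymptotically stable cycle $\mathcal C$ that attracts all but countably many points. Every other orbit lands on a fixed point. If $D\le4$, then $\mathcal C$ is a fixed point, and otherwise it is the unique 2-cycle. If $D\ne4$, then $|(f\circ f)'|<1$ on $\mathcal C$. If $D=4$, then $\mathcal C=\{r^*\}$ is interior, $f'(r^*)=-1$, and*
$$f(f(r^*+\varepsilon))=r^*+\varepsilon-\alpha\varepsilon^3+O(\varepsilon^4)\quad\text{for some }\alpha>0.$$

**Proof** If $D=0$, then $f$ is the identity or has type (b). Any other affine $f$ is $1-r$ or a contraction. In the remaining cases, $f$ is affinely conjugate to $z^2+c$ with $c=(1-D)/4\in[-1,\frac14)$.

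For these $c$, it is standard [5] that every bounded real orbit lands on a repelling fixed point or converges to a single stable cycle. This cycle is the fixed point with multiplier $1-\sqrt D$ if $D\le4$, and the unique 2-cycle, with multiplier $5-D$, otherwise. The expansion for $D=4$ follows by substitution. That fixed point is interior because $f'\ge0$ at a fixed endpoint. ■

## Appendix B. Details on Pinning and Probing

Call a dynamics *defeated* if the conclusion of Theorem 2.2 holds. Since we may pad with ties, it suffices to obtain regret $\Omega(T)$ within $O(T)$ rounds using $T^{O(1)}$ arms.

### B.1. Pinning

The first lemma uses the Krylov–Bogolyubov averaging argument.

**Lemma B.1** *Fix $m$, a distribution $\pi$ on the arms, and a finite set $G$ of reward vectors. Suppose each $\mathbf g\in G$ acts by a continuous map $Q_{\mathbf g}$ on a compact space of configurations. Suppose that, after a fixed prefix, a randomized adaptive adversary ensures for some $\theta>0$ that:*

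(i) *$\mathbb E_t\langle\pi-\mathbf p^t,\mathbf g^t\rangle\ge\theta\|\pi-\mathbf p^t\|_1$;*

(ii) *whenever $\|\pi-\mathbf p^t\|_1<\theta$, each element of $G$ is played with probability at least $\theta$.*

*Then either the worst-case regret is $\Omega(T)$, or the time-averaged laws of the configuration converge along a subsequence to a measure whose support $K$ satisfies*
$$K\subseteq\{\mathbf p=\pi\},\qquad Q_{\mathbf g}K\subseteq K\quad\text{for all }\mathbf g\in G.$$

**Proof** The population is deterministic, so each realization of the adversary could have been fixed in advance. Hence $\sum_{t<T}\langle\pi-\mathbf p^t,\mathbf g^t\rangle$ is at most the worst-case regret.

If that regret is $o(T)$ along a subsequence, then (i) gives $\frac1T\sum_t\mathbb E\|\pi-\mathbf p^t\|_1\to0$ along it. Pass to a weak limit $\mu$ of the averaged laws. It is supported on $\{\mathbf p=\pi\}$. By (ii), $\int\varphi\,d\mu\ge\theta\int\varphi\circ Q_{\mathbf g}\,d\mu$ for all continuous $\varphi\ge0$. Thus its support is invariant. ■

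**Proof** *(of Proposition 2.3)* Let $\pi$ be uniform and let $G$ be the set of unit vectors. With probability $1/2$, reward an arm maximizing $\pi_j-q_j$. Otherwise reward a uniformly random arm. Lemma B.1 applies, since $\max_j(\pi_j-q_j)\ge\|\pi-\mathbf q\|_1/(2m)$. In its second alternative, $K=\{\pi\}$. Rewarding arm 1 forever then gives regret $(1-1/m)T$. ■

### B.2. Probing

A *probe attack* begins with $O(T)$ preparatory rounds on $T^{O(1)}$ arms. It then splits off one arm of mass at most $T^{-7}$, the *probe*, and plays a fixed winning word for it $\Lambda T$ times, where $\Lambda$ is a large constant. Call the probe *small* while its mass is at most $T^{-5}$.

**Lemma B.2** *Suppose that, for every fixed $\Lambda$ and while the probe is small, repetition $i$ multiplies its vector by $P_i+O(T^{-3})$. Suppose also that all products of consecutive $P_i$ have norm $O(T)$. Then the dynamics is defeated. The condition on products holds if:*

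(a) *$P_i=P$ is fixed and has spectral radius at most one; or*

(b) *$P_i=P+O(1/T)$, where $P$ is fixed and has bounded powers; or*

(c) *the $P_i$ are bounded and upper triangular, with diagonal entries in $[0,1+O(1/T)]$.*

**Proof** Expanding in the error terms bounds the actual products by $O(T)(1+O(T)\cdot T^{-3})^{\Lambda T}=O(T)$. So the probe has mass $O(T^{-6})$ and remains small. It gains $\Omega(1)$ on the population in each repetition. For large $\Lambda$, this exceeds by $\Omega(T)$ whatever it lost during preparation.

Cases (a) and (c) are immediate for $2\times2$ matrices. Case (b) follows by the same expansion. ■

The next lemma supplies winning words. It rests on the familiar gap between mean and typical growth in a random environment [12].

**Lemma B.3** *Let $A_+,A_-$ be nonnegative matrices of order one or two whose mean has spectral radius at most one. Then some winning word in $+,-$ has a matrix product with spectral radius at most one.*

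**Proof** Suppose first that the mean is triangular or scalar. Corresponding diagonal entries of $A_+$ and $A_-$ sum to at most two. So either both equal one, or their product is less than one. The word $+^{k+1}-^k$ works for large $k$.

Otherwise the mean is irreducible. Let $\ell>0$ be its left Perron vector, and put $|v|=\ell v$ for $v\ge0$. We may assume that $A_+$ has spectral radius above one, so some column $i$ of $A_+^k$ is unbounded in $k$. For every $v\ge0$, one of $v,A_+v,A_-v$ has $i$th coordinate $\Omega(|v|)$. Hence there is $N$ such that, from every $v\neq0$, some word of length at most $N$ at least doubles $|v|$.

Apply independent fair signs to $v$, and let $\xi_k$ be the factor by which $|v|$ has changed after $k$ signs. Both $\xi_k$ and $\sqrt{\xi_k}$ are supermartingales. Stop when $\xi_k\ge2$ and use $2\sqrt\xi=1+\xi-(\sqrt\xi-1)^2$ to obtain
$$\mathbb E\sqrt{\xi_N}\le1-2^{-N-1}(\sqrt2-1)^2 .$$
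Since $\xi_N$ is uniformly bounded, the expectation stays uniformly below one when the signs are slightly biased toward $+$. Iterating from $v=(1,1)^\top$ shows that long random products tend to zero in probability. Their words are winning with probability tending to one. ■

## Appendix C. Details on the Two-State Lower Bound

We now prove Theorem 2.2. Consider the five maps $f_h$ for $h\in\{0,\frac15,\dots,\frac45\}$. If one has type (c), we apply Section C.1 with $g=1$. Otherwise, two levels $h<g$ fall in the same one of four classes: type (b) at $0$, type (b) at $1$, the identity, or $1-r$. Section C.2 treats the first two classes and Section C.3 the last two.

### C.1. A Tie Map of Type (c)

Write $f=f_h$, and let $\mathcal C$ be its stable cycle.

**Reaching the basin** For each $t$, assign a group of arms to every reward history in $\{h,g\}^t$. The resulting $W_t$ is continuous in the initial masses of these groups. The basin of $\mathcal C$ is open. So if $W_t$ lies in it for some masses, it does so for rational masses, and a fixed prefix on finitely many arms reaches the basin.

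Suppose this never happens. The complement of the basin is countable, so by connectedness $W_t$ does not depend on the rewards. By Lemma A.1, it eventually equals a fixed point $r^*$ of $f$. Playing a tie at $g$ shows that $f_g(r^*)=r^*$. Splitting each arm and rewarding one half then shows that $f_{gh}(r^*)=r^*$.

By (2), the mean of $M_\pm(r^*)$ fixes $e(r^*)$. If $r^*$ is interior, this eigenvector is positive, so the spectral radius is one. If $r^*$ is an endpoint, only one state is occupied, and the matrices act as scalars with mean one. In both cases, (3) and Lemmas B.3 and B.2(a) defeat the dynamics.

We may therefore assume that a fixed prefix reaches the basin.

**Ties equalize the state distributions** Fix $r^*\in\mathcal C$ and put $P^*=M_0(f(r^*))M_0(r^*)$. We claim that $|\det P^*|<1$.

Suppose $\mathcal C$ is interior. The matrices $\operatorname{diag}(e(f(r)))^{-1}M_0(r)\operatorname{diag}(e(r))$, for $r=r^*$ and $r=f(r^*)$, are row-stochastic. Their determinants multiply to $\det P^*$, so the claim can fail only if they are permutation matrices. A nonnegative affine function with an interior zero vanishes identically. Thus $M_0(r)$ would be diagonal for all $r$, or antidiagonal for all $r$.

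In the first case, $f(r)-r$ is a nonzero multiple of $r(1-r)$, which allows no interior cycle. In the second, $f$ exchanges $0$ and $1$ and $D>4$, so $\mathcal C=\{0,1\}$. Both are contradictions.

If $\mathcal C$ contains an endpoint, we may take $r^*=0$. Then $P^*$ fixes $e(0)$, so $\det P^*=P^*_{11}$. Moreover $f(f(r))\ge r\,[M_0(f(r))M_0(r)]_{11}$, which gives $P^*_{11}\le(f\circ f)'(0)<1$. This proves the claim.

Now put $d_j=y_j-Wp_j=\det(e(W),v_j)$. A tie gives
$$d_j'=\det M_0(W)\,d_j,\qquad p_j'=p_j+O(|d_j|).$$
Under repeated ties from the basin, each $d_j$ therefore tends to zero and $\mathbf p$ converges, both exponentially fast. Let $\pi$ be the limit obtained after our prefix. Split each arm into $N$ parts, so that $\pi_j\le1/N$.

**Pinning** Let $G$ consist of the tie and the moves that reward a single arm. First play ties until $W$ is close to $\mathcal C$. Afterwards, with probability $1/2$, reward an arm maximizing $\pi_j-p_j$. Otherwise draw uniformly from $G$, but substitute a tie if the drawn arm has mass above $2/N$.

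The uniform draw contributes zero to condition (i) of Lemma B.1, and substitution only removes negative terms. Both conditions of that lemma hold. Every rewarded arm has mass at most $2/N$, so $W'=f(W)+O(1/N)$. For large $N$, stability keeps $W$ in a compact subset of the basin.

Unless the dynamics is defeated, we obtain an invariant set $K$ for every large $N$. Applying ties and taking limits shows that $K$ contains $z^*=(\pi_je(r^*))_j$ for each $r^*\in\mathcal C$. Hence
$$\text{no sequence of moves in }G\text{ changes }\mathbf p\text{ from }z^*.\tag{6}$$

**The case $D\ne4$** After the prefix, $T$ ties bring the configuration within $e^{-\Omega(T)}$ of some $z^*$. Now reward arm 1 repeatedly. The update is Lipschitz, so by (6), $p_1\le1/N+o(1)$ for $\Omega(T)$ rounds. The dynamics is defeated.

**The case $D=4$** Apply (6) to one part of an arm with positive limiting mass, and let $N\to\infty$. By (3), the product $M_w(r^*)$ along any word $w$ in $+,0$ satisfies
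$$(1,1)M_w(r^*)e(r^*)=1.$$
As $e(r^*)>0$, these products are uniformly bounded and have spectral radius one. In particular, $|\det M_+(r^*)|\le1$. Put
$$P(\varepsilon)=M_0(r^*+\varepsilon)M_0(r^*-\varepsilon)M_+(r^*+\varepsilon).$$
Then $|\det P(0)|<1$, so $P(0)$ has eigenvalues $1$ and $\lambda$ with $|\lambda|<1$.

Prepare with the prefix and $T$ ties, and probe with the word ${+}00{+}00$. By Lemma A.1 and (3), $\varepsilon=W-r^*$ is $O(T^{-1/2})$ while the probe is small. Each round sends it to $-\varepsilon+O(1/T)$. One repetition thus acts by $P(-\varepsilon)P(\varepsilon)+O(1/T)$.

The term linear in $\varepsilon$ is a commutator with $P(0)$. It has zero diagonal in an eigenbasis of $P(0)$. In that basis, one repetition therefore acts by
$$\begin{pmatrix}1+O(1/T)&O(T^{-1/2})\\O(T^{-1/2})&\lambda^2+O(1/T)\end{pmatrix}.$$
For a large constant $H$, this matrix expands the norm $|\xi_1|+HT^{-1/2}|\xi_2|$ by at most $1+O(1/T)$. Products of $O(T)$ such matrices have Euclidean norm $O(\sqrt T)$, and Lemma B.2 applies.

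### C.2. Two Tie Maps of Type (b)

We may assume that $f_h(r)=r-\kappa_hr^2$ and $f_g(r)=r-\kappa_gr^2$. Every probe in this section is prepared with $T$ ties. These give $W=O(1/T)$, which by (3) persists while the probe is small.

First take $m=2$ and $\pi=(\frac12,\frac12)$. Encounters within an arm show that, after any round,
$$1-W'\ge\textstyle\sum_jp_j^2\big(1-f_{g_j}(\rho_j)\big)\ge\delta_0$$
for a constant $\delta_0>0$.

Play one tie. Thereafter, reward the lighter arm with probability $\vartheta$, play a tie with probability $\vartheta$, and otherwise reward a uniformly random arm. The constant $\vartheta>0$ is chosen below and depends only on the dynamics. Suppose the dynamics is not defeated, and take $K$ from Lemma B.1. Repeated ties show that $K$ contains the configuration $z^*$ with $\mathbf p=\pi$ and $W=0$.

Rewarding arm 1 changes its mass by $p_1p_2B(\rho_1,\rho_2)$, where $B(r_1,r_2)=(1,1)M_+(r_2)e(r_1)-1$. Thus
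$$B(\rho_1,\rho_2)=B(\rho_2,\rho_1)=0\quad\text{on }K.\tag{7}$$
In particular, $B(r_1,r_2)=\beta_1r_1+\beta_2r_2+\beta_3r_1r_2$ has no constant term.

**The case $K\ne\{z^*\}$** By applying ties, we find points of $K$ with arbitrarily small positive $W$.

Suppose infinitely many points of $K$ have $\rho_1=\rho_2$. Starting from $\mathbf p=\pi$ and $\rho_1=\rho_2=r$, the mass of arm 1 after $t$ consecutive rewards is a polynomial in $r$. It equals $1/2$ for infinitely many $r$, hence also for the initial state distribution. Rewarding arm 1 forever then defeats the dynamics.

Otherwise $K$ has points with $\rho_1\ne\rho_2$ and $W\to0$. Subtracting the equations in (7) gives $\beta_1=\beta_2$. Then $\beta_1(\rho_1+\rho_2)=-\beta_3\rho_1\rho_2$ forces $\beta_1=0$. If $\beta_3=0$, rewarding an arm never moves $\mathbf p$, and the dynamics is defeated. So $\rho_1\rho_2=0$ throughout $K$.

Take a point of $K$ with, say, $\rho_1=0$ and $0<\rho_2<1$, and reward arm 1. By (5), $y_2'>0$, so $y_1'=0$. This gives $M_+(\rho_2)_{10}=0$, and hence $M_+(r)$ is upper triangular for every $r$. The columns of $M_+(0)$ sum to one, since $B(0,0)=B(1,0)=0$. Lemma B.2(c) applies to the word $+$.

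**The case $K=\{z^*\}$** Every move fixes $z^*$. So each $M_*(0)$ is upper triangular with diagonal $(1,a_*)$, and $a_0\le f_h'(0)=1$.

If $a_0<1$ or $a_+a_-<1$, some winning word has a product at $r=0$ with diagonal $(1,a)$ and $a<1$. Lemma B.2(b) applies. If $a_\pm=1$ and $b_\pm=0$, Lemma B.2(c) applies.

In all remaining cases, $a_0=1$, $a_+a_-\ge1$, and the AM–GM inequality gives
$$\eta:=\frac12\sum_{*\in\{+,-\}}\log\frac{(1+a_*)(1+a_*+b_*)}4>0.$$
If the first tie leads to $z^*$, the population never moves again and is defeated. Otherwise $V=\log(y_1y_2)$ is finite after that tie. By (5) and $1-W\ge\delta_0$, its increments are at least $-H$, for a constant $H$ independent of $\vartheta$.

Near $z^*$, rewarding a uniformly random arm increases $V$ by at least $\eta/2$ in expectation. To see this, use (5) with $x_1,x_2$ close to $1/2$, and note that one of $y_1/y_2$ and $y_2/y_1$ is at least one.

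Choose $\vartheta$ so that $(1-2\vartheta)\eta/2>2\vartheta H$. The averaged laws concentrate at $z^*$ along a subsequence, so $\mathbb EV\to\infty$ along it. This contradicts $V\le0$.

### C.3. Two Equal Tie Maps of Type (a)

We play in *steps*, each consisting of a round with rewards in $\{h,g\}$ followed by a tie at $h$. If $f_h=f_g=1-r$, exchange the names of the states between the two rounds of each step. Both rounds then have identity tie maps. We use $M_\pm$ and $F=f_{gh}$ for the first round, and $M_0$ for the second. The formulas of Section A.1 apply to each round separately.

A step multiplies a small probe by $A_\pm(W)+O(T^{-5})$, where $A_\pm(r)=M_0(r)M_\pm(r)$. While the probe is small, $W$ moves by $O(T^{-4})$ in total.

A *splitting step* halves every arm and rewards one half of each. It doubles $m$ and sends $W$ to $\bar F(W)=(W+F(W))/2$. The map $\bar F$ is covered by Lemma A.1 and has $D\le5/4$.

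**If $\bar F$ does not have type (b)** After $O(\log T)$ splitting steps, $W$ either equals a fixed point $r^*$ of $F$, or is within $T^{-3}$ of one with $|\bar F'(r^*)|<1$. The mean of $A_\pm(r^*)$ fixes $e(r^*)$. There are three possibilities.

- If $r^*$ is interior, this mean has spectral radius one.
- If $r^*$ is an endpoint reached exactly, the matrices act as scalars with mean one.
- If $r^*$ is an attracting endpoint, say $0$, the mean is triangular. By (4), its diagonal entries are $1$ and $a_0(a_++a_-)/2\le F'(0)<1$.

In each case, Lemmas B.3 and B.2(a) defeat the dynamics.

**If $\bar F$ has type (b)** We may assume that $F(r)=r-\kappa r^2$ with $\kappa>0$. Then, for some $\lambda$,
$$F(r_1,r_2)=\tfrac12(r_1+r_2)+\tfrac\lambda2(r_1-r_2)-\kappa r_1r_2,$$
and Section A.1 gives
$$a_++b_-=1+\lambda,\qquad a_-+b_+=1-\lambda,\qquad a_0+b_0=1.\tag{8}$$
The matrices $A_\pm(0)$ are upper triangular with diagonals $(1\pm\beta,\ a_0a_\pm)$.

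Call the dynamics *rigid* if $a_0=a_+=a_-=1$. In that case $\lambda$ and all $b_*$ vanish. Otherwise (8) implies $a_0^2a_+a_-<1$. We probe with the sequence of steps $+^{k+1}-^k$, for a large constant $k$.

If the dynamics is not rigid and $\beta\ne0$, this word has spectral radius below one at $r=0$, and hence for all small $r$. Constantly many splitting steps reach such an $r$, and Lemma B.2(a) applies.

In the other cases, we claim that $W\le1/T$ can be reached in $O(T)$ rounds with $T^{O(1)}$ arms. Given the claim, Lemma B.2(c) defeats a rigid dynamics. For a non-rigid dynamics with $\beta=0$, the word has diagonal $(1,a)$ at $r=0$ with $a<1$, and Lemma B.2(b) applies.

To prove the claim, first make $W$ a sufficiently small constant by splitting steps, and then proceed in epochs. An epoch starting at $W=\omega$ halves every arm, forming two groups with $p_1=p_2=1/2$ and $y_1=y_2=\omega/2$. It lasts $\lfloor\epsilon/\omega\rfloor$ steps, for a small constant $\epsilon>0$. Each step rewards one of the groups, and changes $W$ by
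$$\pm\lambda(y_1p_2-y_2p_1)-2\kappa y_1y_2,\tag{9}$$
where the sign depends on the group. We only use steps that do not increase $W$. While $W\ge\omega/2$, we can remove $\Omega(\omega^2)$ in every two steps, as follows.

- *Rigid dynamics.* By (5), $y_j'\ge(1-\omega)y_j$ in each round. So $y_1,y_2\ge\omega/4$ throughout the epoch, and (9) suffices.
- *$\beta=0$ and $\lambda\ne0$.* Each $p_j$ moves by $O(\omega)$ per step, so $x_1,x_2\ge1/4$ throughout. If both $y_j\ge W/10$, then $y_1y_2=\Omega(\omega^2)$. Otherwise $|y_1p_2-y_2p_1|=\Omega(\omega)$. The better sign in (9) suffices.
- *$\beta=\lambda=0$, not rigid.* Again $x_1,x_2\ge1/4$, and (8) shows that some $b_*>0$. Choose a step in which the group with smaller $y_j$ sees the letter $*$. By (5), both $y_j$ are then $\Omega(\omega)$, and the next step suffices.

Each epoch therefore reduces $W$ by a constant factor. It takes $O(\log T)$ epochs to reach $W\le1/T$. Each doubles $m$, and their lengths have sum $O(T)$. This proves the claim and completes the proof of Theorem 2.2. ■

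## Appendix D. Details on the Regret of the Relay Dynamics

We now prove Theorem 2.4 for finite $n$. Fix an arm $j$. Let $S_t=ns_t$ and $C_t=nc_t$ count the timers and couriers, and let $\nu_t$ be the fraction of non-followers. Let $Z_t$ count the anchors on arm $j$ in anchored-relay, and the timers on arm $j$ in relay. All these quantities are nonincreasing.

### D.1. Decay of the Learning Rate

**Lemma D.1** *For $t\ge1$ and $\tau=\min(t,n)$,*
$$\mathbb E\nu_t=O(\tau^{-1/2}),\qquad\mathbb E\frac n{C_t+1}=O(\sqrt\tau),\qquad\mathbb E\frac n{Z_t+1}=\begin{cases}O(mt)&\text{for relay},\\O(m\sqrt\tau)&\text{for anchored-relay}.\end{cases}$$

**Proof** Given the past, $S_{t+1}\sim\mathrm{Bin}(S_t,1-s_t)$. Given the history of the timers, each initial courier or anchor retains its state until round $t$ independently, with probability $\Pi_t=\prod_{i<t}(1-s_i/2)$. We use the standard bound
$$\mathbb E\frac1{1+\mathrm{Bin}(N,q)}\le\frac1{(N+1)q}.\tag{10}$$

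Since $\mathbb Es_{t+1}\le\mathbb Es_t-(\mathbb Es_t)^2$, we have $\mathbb Es_t\le1/t$. For $s=S/n\le1/4$,
$$\Big(1-\frac s2\Big)^2\Big(\frac1{(S+1)(1-s)}+\frac1n\Big)\le\frac{1+s^2/2}{S+1}+\frac{1-s/2}n\le\frac1{S+1}+\frac1n .$$
So $\Pi_t^2\big(\frac1{S_t+1}+\frac1n\big)$ is a supermartingale, starting below $5/n$. Cauchy–Schwarz gives $(\mathbb E\Pi_t)^2\le\frac5n\mathbb E(S_t+1)\le10/\tau$. This proves the first bound.

Next put $k=n/\tau$. Let $H(x)=\sqrt x$ for $x\ge k$, continued along its tangent for $x<k$. Then $H$ is concave, and $H\ge\sqrt k/2$ on $[0,\infty)$. If $S_i\ge k$, concavity gives $\mathbb E_iH(S_{i+1})\le H(S_i)(1-s_i/2)$. Thus $H(S_i)/\Pi_i$, stopped when $S_i<k$, is a supermartingale starting at no more than $\sqrt n$.

After this stopping time, either $S_i=0$ or $s_i<1/t$. So $\Pi_i$ loses at most a further factor of two by round $t$. It follows that $\mathbb E[1/\Pi_t]\le4\sqrt\tau$. With (10), this proves the bounds for couriers and anchors.

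For relay, the surviving timers form a uniformly random subset of the initial timers, given their number. Vandermonde's identity gives
$$\mathbb E\Big[\frac1{Z_t+1}\,\Big|\,S_t\Big]\le\frac{S_0+1}{(Z_0+1)(S_t+1)}\le\frac m{S_t+1}.$$
By (10), $\mathbb E[1/(S_t+1)]$ grows by at most $2/n$ per round. It starts below $4/n$, which gives the remaining bound. ■

### D.2. A One-Round Potential Bound

For the analysis, give each node a *weight*. Initially, non-couriers on arm $j$ have weight one, and all other nodes have weight zero. Weights change only as follows.

- A follower that copies takes the weight of the sampled courier.
- A courier that retires, or that samples a courier, gets weight zero.
- Any other courier takes its neighbor's weight, doubled if that neighbor is a timer.

Timers never gain weight, so all weights lie in $\{0,1,2\}$. Every node with positive weight holds arm $j$.

Let $X_t$ and $Y_t$ be the total weights of non-couriers and couriers, and put $U_t=X_t+1$. Then $Z_t+1\le U_t\le2n+1$. Also put $\zeta_t=\min(1,Y_t/U_t)$.

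**Lemma D.2** *For $t\ge1$ we have $\mathbb E\zeta_t\le4\mathbb Ec_{t-1}$. Moreover, whenever $c_{t-1}>0$,*
$$g_j^t-\langle\mathbf p^{t-1},\mathbf g^t\rangle\le\frac1{c_{t-1}}\mathbb E_{t-1}\log\frac{U_{t+1}}{U_t}+O\Big(\nu_{t-1}+\zeta_{t-1}+\mathbb E_{t-1}\frac1{Z_t+1}\Big).$$

**Proof** Write $X_{t+1}=X_t+I_t-J_t$, where $I_t$ and $J_t$ are the total weights acquired and given up by followers that copy. Let $q_t\le c_t$ be the probability that a given follower copies in round $t$. Abbreviate $c=c_{t-1}$.

Given the history before it is generated, each of $I_t$, $J_t$ and $Y_t$ is a sum of independent variables in $[0,2]$. Hence
$$\mathbb E_tI_t=(1-\nu_t)g_j^tY_t,\qquad\mathbb E_tI_t^2\le Y_t^2+2Y_t,\qquad\mathbb E_tJ_t\le q_tX_t .$$
The doubling compensates exactly for the couriers that retire, so
$$\mathbb E_{t-1}Y_t=cX_{t-1},\qquad\mathbb E_{t-1}Y_t^2\le c^2X_{t-1}^2+2cX_{t-1}.$$
Couriers copy uniformly sampled nodes, and $\mathbf g^t$ is fixed in advance. Therefore $\mathbb E_{t-1}q_t\le c\langle\mathbf p^{t-1},\mathbf g^t\rangle$.

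The first assertion follows from Markov's inequality and
$$\zeta_t\le 2Y_t/U_{t-1}+\mathbf 1\{J_{t-1}>U_{t-1}/2\}.$$
For the second, we bound the two terms in
$$\log\frac{U_{t+1}}{U_t}\ge\log\Big(1+\frac{I_t}{U_t}\Big)+\log\Big(1-\frac{J_t}{U_t}\Big).$$

*Outflow.* We have $\mathbb E_tJ_t\le U_t/4$, and the fourth central moment of $J_t$ is $O(q_tU_t^2)$. So $J_t>U_t/2$ has probability $O(q_t/U_t^2)$. On that event the loss is at most $\log U_t$. Elsewhere, use $-\log(1-z)\le z+z^2$. This gives
$$-\mathbb E_t\log(1-J_t/U_t)\le q_t+O(q_t^2+q_t/U_t),$$
and hence
$$\mathbb E_{t-1}\log\Big(1-\frac{J_t}{U_t}\Big)\ge-c\langle\mathbf p^{t-1},\mathbf g^t\rangle-c\cdot O\Big(c+\mathbb E_{t-1}\frac1{U_t}\Big).\tag{11}$$

*Inflow.* Put $\bar U=\max(U_{t-1},U_t)$. Then
$$\log\Big(1+\frac{I_t}{U_t}\Big)\ge\frac{I_t}{\bar U}-\frac{I_t^2}{2U_{t-1}^2}.$$
Given the history at the start of round $t-1$, the variables $Y_t$ and $\bar U$ are independent. Indeed, the first depends only on the couriers' random choices and the second only on the followers'. Since $\mathbb E_{t-1}\bar U\le U_{t-1}+Y_{t-1}$, Jensen's inequality gives
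$$\mathbb E_{t-1}\frac{I_t}{\bar U}\ge(1-\nu_{t-1})g_j^t\frac{cX_{t-1}}{U_{t-1}+Y_{t-1}}\ge c\Big(g_j^t-\nu_{t-1}-\zeta_{t-1}-\frac1{U_{t-1}}\Big).$$
The quadratic term has expectation $O(c^2+c/U_{t-1})$. Add (11) and divide by $c$. The result follows from $c\le\nu_{t-1}$ and $U_{t-1},U_t\ge Z_t+1$. ■

### D.3. Deriving the Final Regret Bound

**Proof** *(of Theorem 2.4)* Put $\tau=\min(T,n)$. Call a round $1\le t<T$ *active* if $c_{t-1}\ge1/T$. Active rounds form an initial segment. By Markov's inequality and Lemma D.1,
$$\mathbb P(c_T<1/T)\le\Big(\frac1T+\frac1n\Big)\mathbb E\frac n{C_T+1}=O(\tau^{-1/2}).$$
So all other rounds contribute $O(1+T/\sqrt\tau)$ to the regret.

Sum Lemma D.2 over the active rounds. We may replace $\mathbf p^{t-1}$ by $\mathbf p^t$ at an expected cost of $O(\mathbb Ec_{t-1})$, since that bounds the fraction of nodes that copy. By Lemma D.1, these costs and the error terms total
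$$O\Big(\sqrt T+\frac T{\sqrt n}+T\,\mathbb E\frac1{Z_T+1}\Big).$$

It remains to bound the potential term. For $t\le T$, the quantity $\ell_t=\log\frac{2n+1}{U_t}$ lies in $[0,L]$, where $L=\log\frac{2n+1}{Z_T+1}$. On active rounds, $1/c_{t-1}$ is nondecreasing and at most $\omega:=\min\big(T,\frac{2n}{C_T+1}\big)$. Summation by parts gives
$$\sum_{t\text{ active}}\frac{\ell_t-\ell_{t+1}}{c_{t-1}}\le\omega L\le\omega\log(mT^2)+\frac{e^L}{mT}.$$
The last step uses $L\le\log A+e^L/A$ with $A=mT^2$. Lemma D.1 gives $\mathbb E\omega=O(\sqrt T)$ and $\mathbb Ee^L=O(mT)$. The regret against arm $j$ is therefore
$$O\Big(\sqrt T\log(mT)+\frac T{\sqrt n}+T\,\mathbb E\frac1{Z_T+1}\Big).$$

For anchored-relay, the last two terms are $O(mT/\sqrt n)$. For relay they are $O(1+mT^2/n)$, since $T/\sqrt n\le1+T^2/n$. These bounds hold for every $j$, and dividing by $T$ proves the theorem. ■
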